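# Bayesian Fusion from Quasi-Polynomially Many Particle Weights in Smooth, Well-Specified Models with Gaussian or Bounded Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much independent sensors must communicate to form a posterior on $\mathbb R^n$, which may be multimodal. We assume that the data are drawn from a known model, that the prior satisfies a log-Sobolev inequality, and that each sensor has additive Gaussian noise or bounded likelihood ratios. The total Fisher information is at most $L$ in the units of the prior, with $1\le L\le n$. We show that the importance weights of $\exp(O(L\log^2 n))$ shared prior particles then determine the posterior expectation of any bounded test function fixed in advance, to root mean square error $1/n$. This holds for any number of sensors and observations of any size, although resampling with such weights can require $\exp(\Omega(n))$ particles. For $L$ between a constant and $n^{1/5}$, no one-shot scheme improves the exponent by more than a constant factor, whatever its messages contain. With a Gaussian prior, $O(\log n)$ exchanges of weights produce a sample that is accurate in expected Kullback–Leibler divergence. The results bound communication, not computing time.

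## 1. Introduction

A sensor network must turn observations held in different places into one posterior distribution, often over links that cannot carry the observations. In linear Gaussian models the information filter does this exactly, with one short message per sensor. Methods for other models average or smooth samples from subset posteriors [19, 22], couple such samples through diffusions [8, 21], or replace the likelihoods by surrogates [14, 16, 20].

Miller, Schneider, Corcoran and Bernstein [17] proposed *cross-pollination*, in which each sensor's particles are weighted by the other sensors' likelihoods, pooled and resampled. For $M$ bounded likelihoods and $N$ particles they prove an error bound $C_M/\sqrt N$, with a constant that is exponential in $M$. They observe that the weights degenerate as data accumulate, and suggest passing likelihoods instead of states when bandwidth is limited. Weight collapse is a general feature of importance sampling in high dimension [5, 7]. This leaves open whether the exponential cost belongs to the fusion problem or only to the way the weights are used.

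We answer this question for smooth, correctly specified models with Gaussian or bounded likelihoods, under the four requirements of Section 2.1. Let $n$ be the dimension and let $L\le n$ bound the total Fisher information.

1. The weights of $\exp(O(L\log^2n))$ shared particles determine the posterior expectation of each fixed bounded test function (Theorem 1). Resampling can need $\exp(\Omega(n))$ particles (Proposition 1).
2. For $L_0\le L\le n^{1/5}$, with $L_0$ an absolute constant, there are models in which every one-shot scheme needs $\exp(\Omega(L\log^2n))$ bits from some sensor (Theorem 3).
3. For a Gaussian prior, $O(\log n)$ exchanges of the kind in item 1 give a posterior sample with small expected Kullback–Leibler divergence (Theorem 2).

No log-concavity, identifiability or large-sample approximation is assumed. We know of no earlier bound for either class of sensors that is subexponential in $n$ and uniform in the size of the observations.

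## 2. Method

### 2.1. Objective and Requirements

Let $\theta\in\mathbb R^n$ have prior $\mu$, let sensor $j$ observe $z_j$, and put $D=(z_1,\dots,z_M)$. The target is $\pi=P(\theta\in\cdot\mid D)$. Write $P_{j,\theta}$ for the law of $z_j$ given $\theta$ and $P_j$ for its marginal law. We normalize the likelihood as $g_j(\theta)=g_j(\theta;z_j)=(dP_{j,\theta}/dP_j)(z_j)$.

**(R1) The model is correct and known.** The parameter is drawn from $\mu$. Given $\theta$, the $z_j$ are independent with laws $P_{j,\theta}$ on standard Borel spaces. The fusion center knows $\mu$ and these laws.

**(R2) The prior is concentrated.** It has a density, and $\operatorname{Ent}_\mu(h^2)\le2\mu(|\nabla h|^2)$ for smooth $h$. The standard Gaussian is an example.

**(R3) Each sensor is Gaussian or bounded.** A Gaussian sensor has $z_j\sim\mathcal N(H_j(\theta),I)$, in any finite dimension. A bounded sensor has $dP_{j,\theta}/dP_{j,\theta'}\le1/\kappa$ for all $\theta,\theta'$, where $\kappa\in(0,1]$. Up to the value of $\kappa$, this is the hypothesis of [17]. We take $\kappa=1$ if all sensors are Gaussian, and treat $\kappa$ as a constant in asymptotic statements.

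**(R4) The sensors are smooth.** For some $L\ge1$ and all $\theta,\theta'$,
$$\sum_{j=1}^M\delta_j(\theta,\theta')^2\le L|\theta-\theta'|^2 .$$
Here $\delta_j=|H_j(\theta)-H_j(\theta')|$ for a Gaussian sensor, and $\delta_j^2=4\int(\sqrt{dP_{j,\theta}}-\sqrt{dP_{j,\theta'}})^2$ for a bounded one. In a regular model this holds when the total Fisher information matrix is at most $LI$ everywhere.

Put $\Lambda=L/\kappa$. We measure error by the root mean square distance
$$d(\nu,\pi)=\sup_{\|f\|_\infty\le1}\sqrt{\mathbb E|\nu(f)-\pi(f)|^2}.$$
This formula is also used in [17], where the data are fixed. Here the expectation includes the data, so $f$ cannot depend on them. The sequential method below removes that restriction.

### 2.2. Description of the Method

The sensors share independent particles $\theta^{(1)},\dots,\theta^{(N)}\sim\mu$, for instance through a common random seed. Sensor $j$ sends its normalized weights
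$$w_j=(w_j^{(1)},\dots,w_j^{(N)}),\qquad w_j^{(i)}=\frac{g_j(\theta^{(i)})}{\sum_{i'}g_j(\theta^{(i')})}.$$
The center treats $W=(w_1,\dots,w_M)$ as data and conditions on it. With the particles held fixed, Bayes' rule gives
$$\hat\pi^N(d\theta)=P(d\theta\mid W)\propto\mu(d\theta)\prod_{j=1}^M\hat g_j(\theta),\qquad \hat g_j(\theta)=\mathbb E_{P_j}[g_j(\theta;z_j)\mid w_j].\tag{2.1}$$
We call this *completion*, because it extends each likelihood from the particles to the whole space.

For a Gaussian sensor the extension is explicit. Let $\Pi_j$ be the orthogonal projection onto the span of the vectors $H_j(\theta^{(i)})-H_j(\theta^{(1)})$. Up to a known constant, $\log(w_j^{(i)}/w_j^{(1)})$ is the inner product of $z_j$ with the $i$th of these vectors. Thus $w_j$ is equivalent to $\Pi_jz_j$, and
$$\hat g_j(\theta)\propto\exp\big(-\tfrac12|\Pi_j(z_j-H_j(\theta))|^2\big).\tag{2.2}$$
Several Gaussian sensors may also be treated as one, by adding their log-weights along the network.

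Theorem 1 shows that under (R1)–(R4),
$$d(\hat\pi^N,\pi)\le\frac{10\sqrt{Ln}}{\kappa}\,N^{-1/(20\Lambda\log_2(9\Lambda n))}.\tag{2.3}$$
For $L\le n$, error $1/n$ is therefore reached with $\log N=O(L\log^2n)$.

The proof does not show that $\hat g_j$ is close to $g_j$. The unseen part of a likelihood can be large, but it is spread over very many directions in function space. It could still matter if the remaining data singled out one of those directions. Lemma 4 shows that smooth sensors cannot do so.

For a standard Gaussian prior, completion can be applied sequentially. The center draws a point from the current estimate and announces a noisy copy of it. All parties update the prior with this announcement, which halves its variance, and repeat with fresh particles (Algorithm 2). By Theorem 2, for $L\le n$, $O(\log n)$ rounds with $\log N=O(L\log^2n)$ give an output $\vartheta$ with $\mathbb E\,\mathrm{KL}(\pi\,\|\,P(\vartheta\in\cdot\mid D))\le1/n$.

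### 2.3. Relation to Surrogates and Dimension Reduction

Exchanging the weights of synchronized particles is an established device in distributed filtering [12]. Likelihoods have been reconstructed from finitely many numbers by basis expansion [14] and by Gaussian process regression [20]. Baptista, Marzouk and Zahm [3] use log-Sobolev inequalities to certify projections of the data, with errors controlled by a sum of discarded eigenvalues.

A bound based on the size of the discarded signal cannot give (2.3). Consider the odd Gaussian sensor of Section 3.3 with $p$ of order $n^{1/4}$. It satisfies (R4) with $L=1$ for large $n$. Yet by (A.7), every projection of quasi-polynomial rank discards almost all of its signal variance.

For one-round distributed optimization, Arjevani and Shamir [1] prove a lower bound of order $n^2$ bits. Samplers with logarithmically many rounds are known for well-conditioned log-concave targets [24], with a matching lower bound [9]. Our sequential scheme is a form of stochastic localization [10, 11].

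The proofs borrow several ideas. Deriving hypercontractivity from a Harnack inequality goes back to Wang [23], and we use a theorem of Bobkov, Gentil and Ledoux [6] for this step. That hypercontractivity limits the dimension of a top eigenspace is used in [4]. Our lower bound combines spiked tensors [18] with the Fourier method for one-way communication of [13].

## 3. Applications

### 3.1. Set-up

We consider three examples, all with $\mu=\mathcal N(0,I_n)$. The first separates completion from resampling, the second shows that the exponent in (2.3) has the right order, and the third shows that (R3) cannot be dropped. We use the test functions $f_i(\theta)=\operatorname{sign}\theta_i$.

In a *one-shot scheme with $B$ bits*, each sensor sends one of at most $2^B$ messages, and the center outputs a probability measure $\nu$. A message may depend on the model, the sensor's own observation, and shared or private random numbers independent of $(\theta,D)$. Computation is unrestricted.

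### 3.2. Resampling on a Linear Example

Let $n$ be even and $D\sim\mathcal N(\theta,I_n)$. Sensor 1 holds the first half of the coordinates of $D$, and sensor 2 holds the rest. Here $L=1$.

**Proposition 1.** *Suppose that each of $N$ particles is drawn from the prior or from the posterior of one sensor. Any random probability measure $\nu$ supported on these particles satisfies $d(\nu,\pi)\ge\frac14-\sqrt{2\log N/n}$.*

*Proof.* Let $s(x)=\sum_i\operatorname{sign}(D_i)f_i(x)$. Since $D_i$ and $\theta_i$ have correlation $2^{-1/2}$, their signs agree with probability $3/4$. Hence $\mathbb E\pi(s)=n/2$. For each particle $x$, the variable $s(x)$ is a sum of $n$ independent signs and has mean at most $n/4$. Hoeffding's lemma gives $\mathbb E\nu(s)\le\mathbb E\max_xs(x)\le n/4+\sqrt{2n\log N}$. Finally, $\mathbb E[\pi(s)-\nu(s)]\le n\,d(\nu,\pi)$. ∎

This covers both normalizations of cross-pollination, and every other choice of nonnegative weights.

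### 3.3. A Mirror Ambiguity

Put
$$u=u(\theta)=\frac{\theta}{\max(|\theta|,\sqrt n/2)},\qquad a=n^{1/8},\qquad b=\sqrt{Ln/32}.$$
Let $p$ be the largest odd integer at most $c_0L\log n$, where $c_0$ is a small absolute constant. There is an odd sensor and an even sensor,
$$z_1\sim\mathcal N(a\,u^{\otimes p},I),\qquad z_2\sim\mathcal N(b\,u^{\otimes2},I).\tag{3.1}$$
We also use a bounded version, with $\kappa=1/3$. It has $\lceil a^2\rceil$ odd sensors and $\lfloor b^2\rfloor$ even sensors. Their observations have densities
$$1+\tfrac12\sin\langle z,u^{\otimes p}\rangle\quad\text{and}\quad1+\tfrac12\sin\langle z,u^{\otimes2}\rangle\tag{3.2}$$
with respect to standard Gaussian measure.

The even sensors locate $u$ up to reflection through the origin. The odd sensors can choose between the two candidates, but do not know where the candidates are. Theorem 3 shows that for $L_0\le L\le n^{1/5}$, resolving the ambiguity in one shot takes $\exp(\Omega(L\log^2n))$ bits.

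Combined with Theorem 1, this determines the worst-case cost in that range of $L$, for every error between $1/n$ and $1/2$. The cost is $\exp(\Theta(L\log^2n))$ bits per sensor, both for two Gaussian sensors and for up to $Ln$ bounded sensors with $\kappa=1/3$.

### 3.4. Measurements in Clutter

Let $z_2\sim\mathcal N(\theta,I)$. Sensor 1 observes a list $y_1,\dots,y_\ell$ with $\ell=\lfloor e^{n/10}\rfloor$. For a hidden uniform index $J$ we have $y_J\sim\mathcal N(\theta,I)$. The other points are independent false alarms with law $\mathcal N(0,2I)$. By data processing, the total Fisher information is at most $2I$.

**Proposition 2.** *There is $c>0$ such that, in this model and for large $n$, every one-shot scheme with $B\le e^{n/20}$ has $d(\nu,\pi)\ge c$.*

*Proof.* Let $e_k$ be the minimum mean square error for $f_1(\theta)$ given $k$ independent $\mathcal N(\theta,I)$ observations. Then $e_2<e_1$, and neither depends on $n$.

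Fix the scheme's random numbers and let $s$ be the message of sensor 1. The $y_i$ are i.i.d. and independent of $J$, so
$$I(\theta,z_2;s)=I(\theta;s)\le I(y_J;s\mid J)\le B/\ell\to0.$$
Pinsker's inequality gives $\mathbb E|\nu(f_1)-f_1(\theta)|^2\ge e_1-o(1)$.

With probability tending to one, $\langle y_J,z_2\rangle>0.9n$ and $\langle y_i,z_2\rangle<0.9n$ for all $i\ne J$. Thus $D$ identifies $J$, and $\mathbb E|\pi(f_1)-f_1(\theta)|^2\le e_2+o(1)$. The difference of the two errors equals $\mathbb E|\nu(f_1)-\pi(f_1)|^2$. ∎

## 4. Discussion

Under (R1)–(R4), importance weights can determine posterior expectations long before any particle lands where the posterior has its mass. This supports the suggestion in [17] of passing likelihoods between sensors. It also shows that, in the range of Theorem 3, likelihood values at random prior points are as good a message as any in the worst case, up to a constant in the exponent.

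The results have clear limits. The center must know the sensor models, and evaluating (2.1) may take exponential time. The constants are large, and a sensor with a short observation should simply send it. The bound is subexponential only when $L$ is small compared with $n/\log^2n$, so it concerns high-dimensional states with limited information in each direction.

Two questions remain. The example of Section 3.3 becomes easy once the even sensors may speak first, and we do not know whether interaction always reduces the cost to a polynomial in $n$ for fixed $L$. We also do not know whether particles from the subset posteriors can replace the shared prior particles in (2.3).

## Appendix A. Theory

We use the following standard facts [2]. Requirement (R2) passes to $\mu\otimes\mu$. It implies $\operatorname{Var}h\le\mathbb E|\nabla h|^2$, and $\log\mathbb Ee^{t(h-\mathbb Eh)}\le t^2/2$ for 1-Lipschitz $h$. For a probability density $\rho$ with respect to standard Gaussian measure $\gamma$, we have $\mathrm{KL}(\rho\gamma\|\gamma)\le\frac12\int|\nabla\log\rho|^2\rho\,d\gamma$. We also use one result from [6].

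**Lemma 1 (Bobkov, Gentil and Ledoux).** *Assume (R2). For bounded measurable $F$ and $t>0$, let $Q_tF(\theta)=\inf_{\theta'}\{F(\theta')+|\theta-\theta'|^2/(2t)\}$. Then $\|e^{Q_tF}\|_{L^{1+t}(\mu)}\le\|e^F\|_{L^1(\mu)}$.*

### A.1. Upper Bounds

Assume (R1)–(R4) throughout this subsection, and put
$$S=\Lambda n,\qquad m=5\Lambda\log_2(9S).$$
Note that $m\ge15/\kappa$. Let $P_\theta$ and $P$ be the conditional and marginal laws of $D$. In expectations, $\theta'$ denotes an independent copy of $\theta$.

The variable $\zeta=|\theta-\theta'|/\sqrt2$ is 1-Lipschitz in $(\theta,\theta')$, and
$$\mathbb E\zeta^2\le n,\qquad\mathbb E\zeta^4\le5n^2,\qquad\mathbb Ee^{\zeta^2/(8n)}\le3.\tag{A.1}$$
The first two bounds follow from the variance inequality. For the third, $\tau=(\zeta-\sqrt n)_+$ satisfies $\Pr(\tau>t)\le e^{-t^2/2}$ and $\zeta^2\le2n+2\tau^2$. The expectation is therefore at most $e^{1/4}\mathbb Ee^{\tau^2/4}\le2e^{1/4}$.

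Define $X_j(\theta)=H_j(\theta)-\mu(H_j)$ for a Gaussian sensor, and $X_j(\theta)=g_j(\theta;\cdot)-1\in L^2(P_j)$ for a bounded one. Then $X=(X_1,\dots,X_M)$ takes values in a Hilbert space, and $\mu(X)=0$.

**Lemma 2.** *For all $\theta,\theta'$,*
$$\|X(\theta)-X(\theta')\|^2\le\Lambda|\theta-\theta'|^2,\qquad\int\frac{dP_\theta}{dP_{\theta'}}\,dP_\theta\le e^{\Lambda|\theta-\theta'|^2}.$$
*In particular, $\mathbb E\|X(\theta)\|^2\le S$.*

*Proof.* For a bounded sensor write $g=g_j(\theta;\cdot)$ and $g'=g_j(\theta';\cdot)$. Each of $g$, $g'$ and $g/g'$ lies in $[\kappa,1/\kappa]$. Hence both $(g-g')^2$ and $(g-g')^2/g'$ are at most $4\kappa^{-1}(\sqrt g-\sqrt{g'})^2$. The sensor therefore contributes at most $\delta_j^2/\kappa$ to the squared norm, and a factor of at most $1+\delta_j^2/\kappa$ to the integral. A Gaussian sensor contributes $\delta_j^2$ and $e^{\delta_j^2}$. Now apply (R4). Finally, $\mathbb E\|X\|^2=\frac12\mathbb E\|X(\theta)-X(\theta')\|^2\le\Lambda\mathbb E\zeta^2\le S$. ∎

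Let $Af(D)=\mathbb E[f(\theta)\mid D]$. Its adjoint is $A^*h(\theta)=\int h\,dP_\theta$. Put $K=A^*A$. These operators are contractions on every $L^q$, and they act coordinatewise on Hilbert-valued functions.

**Lemma 3.** *Let $\alpha=1+1/(2\Lambda)$. For $q\ge2$, $\|Kf\|_{\alpha q}\le\|f\|_q$.*

*Proof.* Let $h$ lie between two positive constants, and put $F=\log A^*(h^2)$. By Cauchy–Schwarz under $P_{\theta'}$ and Lemma 2,
$$A^*h(\theta)^2\le\exp\big(F(\theta')+\Lambda|\theta-\theta'|^2\big)\quad\text{for every }\theta'.$$
Thus $(A^*h)^2\le e^{Q_tF}$ with $t=1/(2\Lambda)$, and Lemma 1 gives $\|A^*h\|_{2\alpha}\le\|h\|_2$. This extends to all $h\in L^2(P)$ by positivity and approximation. Since $|A^*h|^{q/2}\le A^*(|h|^{q/2})$, it follows that $\|A^*h\|_{\alpha q}\le\|h\|_q$. Take $h=Af$. ∎

For a Hilbert-valued function $G$ of $\theta$, define
$$\omega(G)=\big(\mathbb E\langle G(\theta),G(\theta')\rangle^2\big)^{1/2}=\|\mu(G\otimes G)\|_{\rm HS}.$$
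The next lemma is the main step. It says that if independent copies of $G$ are nearly orthogonal, then the data cannot predict $G$.

**Lemma 4.** *If $\mathbb E\|G\|^2\le S$, then $\mathbb E\|AG\|^2\le1.1\,S\,(\omega(G)/S)^{1/m}$.*

*Proof.* Let $k=\lceil2\Lambda\log_2(9S)\rceil$, so that $15\le2k+1\le m$. Let $q=16S+1$. Since $\alpha\ge2^{1/(2\Lambda)}$, we have $2\alpha^k\ge18S\ge q$. By Lemma 3, both $K^k$ and $AK^k$ have norm at most one from $L^2$ to $L^q$.

Define
$$V_1(\theta,D)=\langle G(\theta),AK^kG(D)\rangle,\qquad V(\theta,D)=\langle K^kG(\theta),AK^kG(D)\rangle.$$
We apply the bound for $K^k$ with $D$ fixed, then Minkowski's integral inequality, and then the bound for $AK^k$ with $\theta$ fixed:
$$\|V\|_{L^q(\mu\otimes P)}\le\big\|\,\|V_1\|_{L^2(\mu)}\big\|_{L^q(P)}\le\big\|\,\|V_1\|_{L^q(P)}\big\|_{L^2(\mu)}\le\omega(G).\tag{A.2}$$

The joint law of $(\theta,D)$ has density $r=dP_\theta/dP$ with respect to $\mu\otimes P$. The exponent conjugate to $q$ is $1+\beta$, where $\beta=1/(16S)$. We have $1/r=\int(dP_{\theta'}/dP_\theta)\,\mu(d\theta')$. Convexity of $x^{-\beta}$, concavity of $x^\beta$, Lemma 2 and (A.1) give
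$$\int r^{1+\beta}\,d(\mu\otimes P)\le\mathbb E\int\Big(\frac{dP_\theta}{dP_{\theta'}}\Big)^\beta dP_\theta\le\mathbb Ee^{\beta\Lambda|\theta-\theta'|^2}=\mathbb Ee^{\zeta^2/(8n)}\le3.\tag{A.3}$$

Put $a_i=\mathbb E\langle G,K^iG\rangle$. The mean of $V$ under the joint law is $a_{2k+1}$. Hölder's inequality with (A.2) and (A.3) gives $a_{2k+1}\le3\omega(G)$.

Since $K$ is positive semidefinite, the $a_i$ are the moments of a positive measure of mass $a_0\le S$. A second use of Hölder's inequality gives
$$\mathbb E\|AG\|^2=a_1\le a_0^{1-1/(2k+1)}a_{2k+1}^{1/(2k+1)}\le S\,\big(3\omega(G)/S\big)^{1/(2k+1)}.$$
The claim follows because $\omega(G)\le S$ and $3^{1/15}<1.1$. ∎

We now bring in the particles. We allow each bounded sensor to round the numbers $Nw_j^{(i)}$ to within $\Delta=(MN)^{-1/2}$. In that case $w_j$ denotes the rounded message, in (2.1) and below.

For a bounded sensor, let $\Pi_j$ be conditional expectation given $w_j$, acting on $L^2(P_j)$. For a Gaussian sensor, let $\Pi_j$ be as in (2.2). Then $\Pi=\bigoplus_j\Pi_j$ is an orthogonal projection that depends only on the particles. From now on,
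$$G=(G_1,\dots,G_M)=(I-\Pi)X.$$

**Lemma 5.** *For $N\ge2$, averaging over the particles gives $\mathbb E(\omega(G)/S)^{1/m}\le1.2\,N^{-1/(2m)}$.*

*Proof.* Let $\Sigma=\mu(X\otimes X)$. For $l\le\lfloor N/2\rfloor$ put $\xi_l=(X(\theta^{(2l)})-X(\theta^{(2l-1)}))/\sqrt2$, and let $\hat\Sigma$ be the average of the $\xi_l\otimes\xi_l$. The $\xi_l$ are i.i.d. with second moment operator $\Sigma$. Lemma 2 and (A.1) give $\mathbb E\|\xi_l\|^4\le5S^2$, so $\mathbb E\|\Sigma-\hat\Sigma\|_{\rm HS}^2\le15S^2/N$.

The Gaussian blocks of $(I-\Pi)\xi_l$ vanish. For a bounded sensor put $\bar g_j=N^{-1}\sum_ig_j(\theta^{(i)};\cdot)$. Before rounding,
$$g_j(\theta^{(i)})-Nw_j^{(i)}=Nw_j^{(i)}(\bar g_j-1),\qquad Nw_j^{(i)}\le1/\kappa.$$
Constants and the transmitted numbers lie in the range of $\Pi_j$. Hence
$$\|(I-\Pi_j)X_j(\theta^{(i)})\|\le\kappa^{-1}\|\bar g_j-1\|+\Delta.$$
Since $\sum_j\mathbb E\|\bar g_j-1\|^2\le S/N$, we obtain
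$$\mathbb E\|(I-\Pi)\xi_l\|^2\le\frac{4S}{\kappa^2N}+4M\Delta^2\le\frac{8S}{\kappa^2N}.$$
Now $\omega(G)=\|(I-\Pi)\Sigma(I-\Pi)\|_{\rm HS}$, so
$$\mathbb E\,\omega(G)\le\mathbb E\|\Sigma-\hat\Sigma\|_{\rm HS}+\mathbb E\|(I-\Pi)\hat\Sigma(I-\Pi)\|_{\rm HS}\le\frac{12S}{\kappa^2\sqrt N}.$$
Apply Jensen's inequality. Since $\log(12/\kappa^2)\le2.5/\kappa$ and $m\ge15/\kappa$, we have $(12/\kappa^2)^{1/m}\le e^{1/6}<1.2$. ∎

**Lemma 6.** *Fix the particles. If $U$ is conditionally independent of $D$ given $\theta$, then*
$$I(U;D\mid W)\le\kappa^{-1}\,\mathbb E\big\|\mathbb E[G(\theta)\mid D,U]\big\|^2.$$

*Proof.* Let $O_j=(U,(z_i)_{i\ne j})$. By the chain rule,
$$I(U;D\mid W)=\sum_jI(U;z_j\mid W,z_1,\dots,z_{j-1})\le\sum_jI(O_j;z_j\mid w_j).$$
It suffices to bound the $j$th term by $\kappa^{-1}\mathbb E\|\mathbb E[G_j\mid D,U]\|^2$.

Suppose that sensor $j$ is bounded. Given $O_j$, the observation $z_j$ has density $h=\mathbb E[g_j(\theta;\cdot)\mid O_j]$ with respect to $P_j$. The message has density $\Pi_jh\ge\kappa$ with respect to its marginal law. Since KL divergence is at most $\chi^2$ divergence,
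$$I(O_j;z_j\mid w_j)=\mathbb E\int h\log\frac h{\Pi_jh}\,dP_j\le\mathbb E\int\frac{(h-\Pi_jh)^2}{\Pi_jh}\,dP_j\le\kappa^{-1}\mathbb E\|\mathbb E[G_j\mid O_j]\|^2.$$
Conditioning on $z_j$ as well can only increase the last expression.

Suppose that sensor $j$ is Gaussian, and put $y=(I-\Pi_j)(z_j-\mu(H_j))$. Then $y$ equals $G_j(\theta)$ plus a standard Gaussian vector in the range of $I-\Pi_j$, independent of $(\theta,O_j,w_j)$. Given $(O_j,w_j)$, the density of $y$ with respect to that Gaussian law $\gamma$ is
$$\rho(x)=\mathbb E\big[e^{\langle x,G_j\rangle-|G_j|^2/2}\mid O_j,w_j\big].$$
Bayes' rule gives $\nabla\log\rho(y)=\mathbb E[G_j\mid D,U]$. Therefore
$$I(O_j;z_j\mid w_j)=I(O_j;y\mid w_j)\le\mathbb E\,\mathrm{KL}(\rho\gamma\|\gamma)\le\tfrac12\mathbb E|\mathbb E[G_j\mid D,U]|^2.\qquad∎$$

**Theorem 1.** *Assume (R1)–(R4). For all $M\ge1$ and $N\ge2$,*
$$d(\hat\pi^N,\pi)\le\frac{10\sqrt{Ln}}{\kappa}\,N^{-1/(20\Lambda\log_2(9\Lambda n))}.$$
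*For each $\varepsilon\in(0,1)$, a one-shot scheme with $O(N\log(MN\Lambda n/\varepsilon))$ bits attains this bound plus $4\varepsilon$.*

*Proof.* Fix $f$ with $\|f\|_\infty\le1$, and fix the particles. Put $\psi_\pm=\frac12\pm\frac14f$, so that $\frac14\le\psi_\pm\le\frac34$. Given $\theta$, draw $U\in\{+,-\}$ with probabilities $\psi_\pm(\theta)$, independently of $D$. Then
$$\Pr(U=+\mid D)-\Pr(U=+\mid W)=\tfrac14\big(\pi(f)-\hat\pi^N(f)\big).$$
Also $\mathbb E\|\psi_\pm G\|^2\le S$ and $\omega(\psi_\pm G)\le\omega(G)$. Pinsker's inequality, Lemma 6 and Lemma 4 give
$$\begin{aligned}
\mathbb E|\pi(f)-\hat\pi^N(f)|^2&\le8\,I(U;D\mid W)\\
&\le8\kappa^{-1}\,\mathbb E\|\mathbb E[G\mid D,U]\|^2\\
&=8\kappa^{-1}\sum_\pm\mathbb E\frac{\|A(\psi_\pm G)\|^2}{A\psi_\pm}\\
&\le32\kappa^{-1}\sum_\pm\mathbb E\|A(\psi_\pm G)\|^2\\
&\le70.4\,\kappa^{-1}S\,(\omega(G)/S)^{1/m}.
\end{aligned}$$
By Lemma 5, the average over the particles is at most $100\kappa^{-1}SN^{-1/(2m)}$. Taking square roots proves the first claim.

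For the second claim, the bounded sensors round as already allowed. A Gaussian sensor sends the coordinates of $y_j=\Pi_j(z_j-\mu(H_j))$ in an orthonormal basis of the range of $\Pi_j$. There are at most $N$ of them, and $\sum_j\mathbb E|y_j|^2\le S+MN$. Clip each coordinate at $\sqrt{S+MN}/\varepsilon$ and round it to within $\delta/\sqrt{MN}$, where $\delta=\varepsilon^2/\sqrt S$. This uses the stated number of bits, and clipping occurs with probability at most $\varepsilon^2$.

The center substitutes the rounded vectors in (2.2). If no clipping occurs, its output is $\nu\propto e^{\langle e,X\rangle}\hat\pi^N$ for a vector $e$ with $\|e\|\le\delta$. In that case
$$\mathrm{KL}(\hat\pi^N\|\nu)=\log\hat\pi^N(e^{\langle e,X\rangle})-\hat\pi^N(\langle e,X\rangle)\le2\log\hat\pi^N(e^{\delta\|X\|}).$$
Since $\mathbb E\hat\pi^N=\mu$, the right side has mean at most $2\log\mu(e^{\delta\|X\|})\le2\delta\sqrt S+\delta^2\Lambda\le3\varepsilon^2$. Pinsker's inequality gives $d(\nu,\hat\pi^N)^2\le6\varepsilon^2+4\varepsilon^2$, where the second term accounts for clipping. ∎

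**Theorem 2.** *Assume (R1)–(R4) with $\mu=\mathcal N(0,I_n)$. The output $\vartheta$ of Algorithm 2, run for $R$ rounds with $N\ge2$ particles per round, satisfies*
$$\mathbb E\,\mathrm{KL}\big(\pi\,\|\,P(\vartheta\in\cdot\mid D)\big)\le\Lambda n\Big(\frac{3R}\kappa\,N^{-1/(20\Lambda\log_2(18\Lambda n))}+2^{1-R}\Big).$$

*Proof.* Compare the algorithm with an ideal process that draws $\eta_r\sim\mathcal N(\theta,2^{-r}I)$ from the true parameter, and finally outputs $\theta$. It chooses its particles by the same rule as the algorithm. Let $\mathcal F_r$ consist of $\eta_0,\dots,\eta_{r-1}$ and the particles of all rounds up to $r$. In the ideal process, $\theta$ has law $\mu_r$ given $\mathcal F_r$, and $D$ still has law $P_\theta$ given $(\theta,\mathcal F_r)$.

Let $W_r$ be the messages in round $r$. The algorithm draws $\eta_r$ from its ideal conditional law given $(W_r,\mathcal F_r)$. By the chain rule, the divergence of the ideal joint law from the algorithm's joint law is
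$$\sum_{r=0}^{R-1}I(\eta_r;D\mid W_r,\mathcal F_r)+I(\theta;D\mid\mathcal F_R),\tag{A.4}$$
with all terms computed in the ideal process. By data processing, (A.4) bounds the quantity in the theorem.

Rescale $\theta$ so that $\mu_r$ is standard Gaussian. Then $\eta_r$ is one more Gaussian sensor, with constant 1 in (R4). The original sensors and the enlarged family both satisfy the requirements with $2L$ in place of $L$. Apply Lemma 6 with $U=\eta_r$, then Lemma 4 to the enlarged family, and then Lemma 5. Each term of the sum is at most
$$\kappa^{-1}(1.1)(1.2)(2\Lambda n)\,N^{-1/(20\Lambda\log_2(18\Lambda n))}.$$
For independent $\theta,\theta'\sim\mu_R$, the last term of (A.4) is at most $\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta'})$. By Jensen's inequality and Lemma 2, this is at most $\Lambda\mathbb E|\theta-\theta'|^2=2^{1-R}\Lambda n$. ∎

### A.2. Lower Bound

Let $h_k$ be the orthonormal Hermite polynomials, and let $a=n^{1/8}$. We use Nelson's inequality [15]: a function $\phi$ in the $k$th Gaussian chaos satisfies $\|\phi\|_q\le(q-1)^{k/2}\|\phi\|_2$ for $q\ge2$.

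**Lemma 7.** *Let $n$ be large, $3\le p\le n^{1/4}/7$ and $2\le B\le n^{p/8}$. Let $u$ be uniform on the unit sphere. Suppose that the probability measure $Q_u$ has density*
$$1+\sum_{k\ge1}c_kh_k(\langle z,u^{\otimes p}\rangle),\qquad|c_k|\le a^k/\sqrt{k!},\tag{A.5}$$
*with respect to $\gamma$. Then every partition into at most $2^B$ measurable sets $E_s$ satisfies*
$$\mathbb E_u\sum_s|Q_u(E_s)-\gamma(E_s)|\le2^{-3a^2}+4n^{1/8-p/16}.$$

*Proof.* Let $k_0=\lceil6a^2\rceil$. For $k>k_0$ we have $a^{2k}/k!\le(ea^2/k)^k\le2^{-k}$. These terms of (A.5) have total $L^2(\gamma)$ norm at most $2^{-k_0/2}$, so they contribute at most $2^{-3a^2}$.

Fix $1\le k\le k_0$, and let $\phi_s$ be the projection of $1_{E_s}$ onto the $k$th chaos. The inequalities of Hölder and Nelson give
$$\|\phi_s\|_2^2=\int_{E_s}\phi_s\,d\gamma\le\gamma(E_s)^{1-1/B}B^{k/2}\|\phi_s\|_2.$$
By concavity, $\sum_s\gamma(E_s)^{1-1/B}\le(2^B)^{1/B}=2$. Hence
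$$\sum_s\|\phi_s\|_2\le2B^{k/2}.\tag{A.6}$$

The functions $e_u=h_k(\langle\cdot,u^{\otimes p}\rangle)$ lie in the $k$th chaos and satisfy $\langle e_u,e_{u'}\rangle=\langle u,u'\rangle^{pk}$. For independent uniform $u,u'$ and any integer $l\ge1$,
$$\mathbb E\langle u,u'\rangle^{2l}=\frac{(2l-1)!!}{n(n+2)\cdots(n+2l-2)}\le(l/n)^l.\tag{A.7}$$
Since $pk\le\sqrt n$, the operator $\mathbb E[e_u\otimes e_u]$ has Hilbert–Schmidt norm at most $n^{-pk/4}$. Therefore $\mathbb E_u|\langle\phi_s,e_u\rangle|\le n^{-pk/8}\|\phi_s\|_2$. By (A.6), level $k$ contributes at most
$$2\big(a\sqrt B\,n^{-p/8}\big)^k\le2\big(n^{1/8-p/16}\big)^k.$$
Summing over $k$ proves the lemma. ∎

**Theorem 3.** *There are absolute constants $c,c_0,L_0,n_0>0$ such that the following holds for $n\ge n_0$ and $L_0\le L\le n^{1/5}$. The models (3.1) and (3.2) satisfy (R1)–(R4). In either model, every one-shot scheme with $B\le\exp(cL\log^2n)$ has $d(\nu,\pi)>1/2$. This remains true if the center is given all observations of the even sensors.*

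*Proof.* The $o(1)$ terms below are uniform in $L$. For fixed $c_0$ and large $n$ we have $\frac12c_0L\log n\le p\le n^{1/4}/7$.

*The requirements hold.* The map $\theta\mapsto u$ is $(2/\sqrt n)$-Lipschitz, and $u\mapsto u^{\otimes k}$ is $k$-Lipschitz on the unit ball. In (3.1), the constant in (R4) is therefore at most $4a^2p^2/n+16b^2/n=o(1)+L/2$.

For a sensor in (3.2), let $x,x'$ be its tensors at two parameter values. Its density is at least $1/2$, so
$$\delta_j^2\le\tfrac12\int(\sin\langle z,x\rangle-\sin\langle z,x'\rangle)^2\,d\gamma\le\tfrac12|x-x'|^2.$$
The same bound on the constant follows. The other requirements are immediate.

The event $|\theta|\ge\sqrt n/2$ has probability $1-o(1)$. Conditionally on it, $u$ is uniform on the unit sphere.

*The full data locate $u$.* Work on this event. The even sensors supply a matrix $Y=b'uu^\top+Z$, where $b'\ge b/4$ and $\|Z\|_{\rm op}\le C\sqrt n$ with probability $1-o(1)$, for an absolute constant $C$.

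In (3.1), take $Y=z_2$. In (3.2), take the sum of the even observations divided by $\sqrt{\lfloor b^2\rfloor}$. Each observation has mean $\frac12e^{-1/2}uu^\top$, and it is sub-Gaussian with an absolute constant because its density is at most $3/2$. The bound on $Z$ follows by a union bound over pairs of points in a $\frac14$-net of the sphere.

Let $v$ maximize $v^\top Yv$ over unit vectors. Then
$$b'(1-\langle u,v\rangle^2)\le\langle Z,vv^\top-uu^\top\rangle\le2\|Z\|_{\rm op}\sqrt{1-\langle u,v\rangle^2}.$$
Thus $1-\langle u,v\rangle^2\le C_1/L$ with probability $1-o(1)$, for an absolute constant $C_1\ge1$. Choose $L_0=50C_1$ and $c_0=1/(16C_1)$. On the same event,
$$\min_\pm|u\pm v|\le0.2,\qquad|\langle u,v\rangle|^p\ge e^{-C_1p/L}\ge n^{-1/16}.$$

The odd sensors now determine the sign. Condition on $(\theta,v)$. In (3.1), the statistic $\langle z_1,v^{\otimes p}\rangle$ has mean $a\langle u,v\rangle^p$ and variance one. In (3.2), use the sum of $\sin\langle z_j,v^{\otimes p}\rangle$ over the odd sensors. Its terms are independent, with mean $\sinh(\langle u,v\rangle^p)/(2e)$ and variance at most one.

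In both cases the mean has the sign of $\langle u,v\rangle$, and its size is at least $n^{1/16}/(2e)$ standard deviations. Multiplying $v$ by the sign of the statistic gives a unit vector $\hat u(D)$ with $\mathbb E|\hat u-u|\le0.2+o(1)$.

For large $n$, $\mathbb E\|u\|_1\ge0.79\sqrt n$. By Cauchy–Schwarz,
$$\Big(\sum_i\mathbb E\,\pi(f_i)^2\Big)^{1/2}\ge\mathbb E\sum_i\hat u_i\pi(f_i)=\mathbb E\sum_i\hat u_if_i(\theta)\ge(0.59-o(1))\sqrt n.$$
Hence some $f=f_i$ has $\mathbb E\,\pi(f)^2\ge1/3$.

*Short messages miss the sign.* Take $c=c_0/16$, so that $B\le n^{p/8}$. We may assume that $B\ge2$. Fix the scheme's random numbers. When $u$ is a unit vector, each odd sensor has a density of the form (A.5), because
$$e^{at-a^2/2}=\sum_{k\ge0}\frac{a^kh_k(t)}{\sqrt{k!}},\qquad\sin t=e^{-1/2}\sum_{k\text{ odd}}\frac{(-1)^{(k-1)/2}h_k(t)}{\sqrt{k!}}.$$

Replace each odd sensor's message by the one it would send on an independent observation from $\gamma$. Apply Lemma 7 to each of these at most $\lceil a^2\rceil$ conditionally independent sensors. Since $p\to\infty$, the joint law of $\theta$, the even observations and the messages changes by $o(1)$ in total variation.

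The new law is invariant under $\theta\mapsto-\theta$, and $f$ is odd. So $\mathbb E[\nu(f)f(\theta)]$ is zero under the new law and $o(1)$ under the true one, uniformly in the fixed random numbers. Under the true law it equals $\mathbb E[\nu(f)\pi(f)]$. Therefore
$$\mathbb E|\nu(f)-\pi(f)|^2\ge\mathbb E\,\pi(f)^2-2\,\mathbb E[\nu(f)\pi(f)]\ge\tfrac13-o(1)>\tfrac14.\qquad∎$$

## Appendix B. Pseudo-code

**Algorithm 1: One-Shot Completion**

1. **Input:** Draw shared particles $\theta^{(1)},\dots,\theta^{(N)}$ independently from the prior.
2. **Weight:** Each sensor $j$ computes $w_j$ and sends it to the center.
3. **Complete:** The center forms each $\hat g_j$ by (2.1) or (2.2).
4. **Fuse:** Return $\hat\pi^N$, the normalized product of the prior and the $\hat g_j$.

**Algorithm 2: Sequential Completion**

1. **Initialize:** Set $x_0=0$, and write $\mu_r=\mathcal N(x_r,2^{-r}I)$.
2. **Iterate:** For $r=0,\dots,R-1$:
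   - Run Algorithm 1 with prior $\mu_r$, and draw $\vartheta_r$ from the result.
   - Draw $\eta_r\sim\mathcal N(\vartheta_r,2^{-r}I)$ and announce it.
   - Set $x_{r+1}=(x_r+\eta_r)/2$.
3. **Output:** Draw $\vartheta\sim\mu_R$.

## References

[1] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] R. Baptista, Y. Marzouk and O. Zahm, Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective, arXiv:2207.08670.

[4] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, STOC, 2012.

[5] T. Bengtsson, P. Bickel and B. Li, Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems, *IMS Collections* 2 (2008).

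[6] S. Bobkov, I. Gentil and M. Ledoux, Hypercontractivity of Hamilton–Jacobi equations, *J. Math. Pures Appl.* 80 (2001).

[7] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* 28 (2018).

[8] H. Dai, M. Pollock and G. O. Roberts, Bayesian fusion: scalable unification of distributed statistical analyses, *J. R.Stat. Soc. B* 85 (2023).

[9] E. Dogariu, Sharp lower bounds for parallel log-concave sampling, arXiv:2611.15849.

[10] A. El Alaoui, A. Montanari and M. Sellke, Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization, FOCS, 2022.

[11] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).

[12] S. Farahmand, S. Roumeliotis and G. Giannakis, Set-membership constrained particle filter: distributed adaptation for sensor networks, *IEEE Trans. Signal Process.* 59 (2011).

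[13] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, STOC, 2007.

[14] O. Hlinka, O. Slučiak, F. Hlawatsch, P. Djurić and M. Rupp, Likelihood consensus and its application to distributed particle filtering, *IEEE Trans. Signal Process.* 60 (2012).

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[16] M. I. Jordan, J. D. Lee and Y. Yang, Communication-efficient distributed statistical inference, *J. Amer. Statist. Assoc.* 114 (2019).

[17] C. Miller, M. D. Schneider, J. N. Corcoran and J. Bernstein, Bayesian fusion of data partitioned particle estimates, arXiv:2010.13921.

[18] A. Montanari and E. Richard, A statistical model for tensor PCA, NeurIPS, 2014.

[19] W. Neiswanger, C. Wang and E. Xing, Asymptotically exact, embarrassingly parallel MCMC, UAI, 2014.

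[20] C. Nemeth and C. Sherlock, Merging MCMC subposteriors through Gaussian-process approximations, *Bayesian Anal.* 13 (2018).

[21] F. Pagani, A. M. Johansen and G. O. Roberts, Approximate Bayesian fusion, arXiv:2610.41067.

[22] S. Scott, A. Blocker, F. Bonassi, H. Chipman, E. George and R. McCulloch, Bayes and big data: the consensus Monte Carlo algorithm, *Int. J. Manag. Sci. Eng. Manag.* 11 (2016).

[23] F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, *Probab. Theory Related Fields* 109 (1997).

[24] H. Zhou and M. Sugiyama, Parallel simulation for log-concave sampling and score-based diffusion models, ICML, 2025.
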